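# Controlling False Discovery with Arbitrary Structured Priors under Unknown Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured multiple testing gains power by learning where the signals lie. Correlated noise forms the same patterns as signal, so guarantees for learned structure usually restrict the dependence or take it as known. We show that neither is necessary for jointly Gaussian z-scores with unit variances. Adding a ridge term to any convex structural penalty yields a rule that controls the false discovery rate (FDR) at level $q$, in finite samples, for every correlation matrix.

For one-sided tests with nonnegative means, consider any prior on sets of at most $s$ signals of common strength among $N$ hypotheses. Under white noise, a rule of this form at strength $\sqrt{\mu^2+\Lambda}$ makes on average at most $39\,s\,(q\Lambda)^{-1/3}$ fewer true discoveries than the Bayes oracle at strength $\mu$. The price $\Lambda$ therefore does not depend on $N$, $\mu$ or the prior. A second version treats signed effects of comparable size and an oracle that exploits a well-conditioned correlation matrix. Its price is dimension-free when $\mu^2\gtrsim\log(N/s)$.

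We also prove two lower bounds. If conservative nulls are allowed, a price of order $\log(1/q)$ is unavoidable for small $q$. If only the marginals are Gaussian, the price can be as large as $(2-o(1))\log N$.

## 1 Introduction

Hypotheses in imaging, genomics and network science come with a geometry, and signals tend to respect it. A procedure that learns this pattern can reject hypotheses whose individual evidence is modest. The noise, however, often respects the same geometry. A bright region may be a cluster of effects, or one large fluctuation shared by many null statistics.

Perets and Mannor [1] separate these two notions, calling them *relations* and *dependencies*. They cast structured FDR control as regularized learning, with the aim of exploiting arbitrary relations without specifying the dependencies. Their argument for the mirror rule nevertheless uses a conditional sign symmetry of the nulls, which correlation destroys. Under any fixed positive Gaussian equicorrelation, the all-null FDR of the mirror threshold tends to $1/2$ [2]. This leaves open the question behind their program: **can one learn arbitrary structure from a single draw, approach the power of the Bayes oracle, and keep FDR control when the dependence is unknown?**

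For jointly Gaussian noise the answer is yes, in the sense quantified in the abstract, and regularization is what makes it possible. A tall peak of a Gaussian field tends to have many nearly equal competitors. A ridge penalty spreads the fitted weight among them, whereas the weight on a true signal stays concentrated. We turn this into an inequality that holds for every correlation matrix and every convex penalty. We then show, for every prior on signal sets, that a small increase in signal offsets the ridge penalty.

For an example, split the hypotheses into $M$ blocks of size $\lceil\log M\rceil$, one of which is active, and measure power under white noise. The oracle finds the block at constant signal strength. A larger constant suffices for a rule that is valid under every Gaussian correlation. A rule that is valid under every dependence with Gaussian marginals needs strength $(1-o(1))\sqrt{2\log N}$, as Bonferroni's does.

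Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the estimator and two decision rules. Section 6 contains the power theorems, Section 7 the lower bounds, and Section 8 the consequences for kernels. Proofs are in the Supplementary Sections.

## 2 Preliminaries, Related Works, and Positioning

The **false discovery proportion** (FDP) of a rejection set $R$ is the number of true nulls in $R$ divided by $|R|\vee1$. The **FDR** is its expectation. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, $\mathbf 1_S$ for the indicator vector of $S$, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Related Works and Positioning

**Model-Based Methods.** Thresholding posterior null probabilities is optimal under a correct model [3, 4]. This oracle is our benchmark. Its error guarantee depends on both the prior and the noise model.

**Learned Structure with Restricted Dependence.** AdaPT [5] and PLIS [6] tolerate a wrong structural model but use independence or exchangeability of the nulls. Cross-weighting [7] needs independent folds. SABHA [8] allows Gaussian dependence, with an excess FDR governed by the condition number of the covariance and the complexity of the weights. Oh [9] treats learned weights by certifying a sufficient dependence regime.

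**General Dependence without Learned Structure.** The Benjamini–Yekutieli [10] and e-BH [11] procedures allow any dependence and accept fixed weights. Recent work studies the worst-case FDR of Benjamini–Hochberg over Gaussian correlations [12, 13], including fixed prior weights. Conditional calibration [14] instead uses a specified dependence model.

**Stability and Selection.** Zrnic and Jordan [15] control selection effects by randomizing the selection. Zrnic and Fithian [16] correct only for selections that are plausible near the observed data, an idea close to our Rule 1. The near-maxima of Gaussian fields studied in [17, 18] motivate Rule 2.

**Positioning.** To our knowledge, no earlier procedure combines finite-sample validity over all Gaussian correlations with an oracle comparison for arbitrary priors. The tools are classical: Gaussian integration by parts [19], isoperimetry [20], monotonicity of subgradients, e-BH with aggregate e-values [11, 21], and identities for Gaussian channels [22, 23]. The contributions are the selection bound, the comparison between a regularized posterior and the oracle, and the lower bounds.

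## 3 Problem Setup

### 3.1 Problem Formulation

We observe one vector
$$Z=m+X\in\mathbb R^N,\qquad X\sim N(0,\Sigma),$$
and test $H_i:m_i\le0$. The correlation matrix $\Sigma$ is unknown and may be singular. Fix $q\in(0,1)$.

For $L\in[0,\infty]$, a possibly randomized rule is **$L$-valid** if its FDR is at most $q$ for every correlation matrix and every $m$ with $\min_i m_i\ge-L$. Thus $L=0$ covers calibrated nulls with arbitrary positive effects, and $L=\infty$ covers all means. Validity involves no structural assumption.

### 3.2 The Structured Model and the Oracle

Fix an integer $1\le s\le N$ and put $\ell=\sqrt{2\log(N/s)}$. A **structure** is any probability distribution $\Pi$ on subsets of $\{1,\dots,N\}$ of size at most $s$. Under $\mathbb P_{\Pi,\mu}$,
$$S\sim\Pi,\qquad Z=\mu\mathbf 1_S+X,\qquad X\sim N(0,I)\text{ independent of }S.$$
The oracle power is
$$\mathrm{Or}(\Pi,\mu)=\sup\big\{\mathbb E_{\Pi,\mu}|R\cap S|\;:\;\mathbb E_{\Pi,\mu}|R|\le2s\big\},$$
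where the supremum is over all randomized rules. It includes every rule with marginal FDR at most $1/2$ under this model, and in particular the local-fdr oracle at such a level. The oracle need not be valid under any other distribution.

## 4 Regularized Solution

Let $\mathcal X_s=\{x\in[0,1]^N:\sum_ix_i\le s\}$, where $x_i$ is a fitted non-null weight. Structure enters through a closed proper convex penalty $\Omega$ with domain in $\mathcal X_s$. Examples are an RKHS norm, total variation, or the indicator of a convex set of patterns, each restricted to $\mathcal X_s$.

For $b\ge1$, define a soft cap $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,(b+1-z)_+\}$. It acts coordinatewise and satisfies $0\le z-\psi(z)\le(z-b)_+$. For $\tau>0$, the estimator is
$$\hat x=\arg\max_x\Big\{\langle x,\psi(Z)\rangle-\Omega(x)-\frac\tau2\|x\|^2\Big\}.\tag{1}$$

**Theorem 1 (Selection Bound).** *For every such $\Omega$, every correlation matrix and every $m$ with $\min_im_i\ge-L$,*
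$$\mathbb E\sum_i\hat x_i^2X_i^2\;\le\;A:=s\Big(2+\frac{4\beta}\tau\Big),\qquad\beta=\min\{b+L+1,\;\ell+2\}.$$

The proof is in Supplementary Section A. To read the bound, take $L=0$ and signals of size comparable to $b$. Selecting $s$ nulls of that size would contribute order $sb^2$ to the left side, while the theorem allows only order $s+sb/\tau$. For large $b$, a ridge weight equal to a large multiple of $1/b$ is therefore enough.

## 5 Decision Rules and FDR Control

**Rule 1: The Stable Gate.** Let $\mathcal S$ be any Borel map from data to sets of hypotheses. Fix $t\in\mathbb R$ and $\Delta>0$, and define
$$\mathcal S^-=\bigcap_{\|z-Z\|_\infty<\Delta}\mathcal S(z),\qquad n^+=\max_{\|z-Z\|_\infty<\Delta}|\mathcal S(z)|,\qquad\rho=\frac{\bar\Phi(t)}{\bar\Phi(t-\Delta)}.$$
Reject $\{i\in\mathcal S^-:Z_i>t\}$ if this set has at least $\rho n^+/q$ elements. Otherwise reject nothing.

**Rule 2: The Regularized Step-Up.** Compute (1) and the scores $W_i=(\hat x_iZ_i)_+^2$, sorted as $W_{(1)}\ge W_{(2)}\ge\cdots$. Set
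$$\hat k=\max\{k:W_{(k)}\ge A/(qk)\},\qquad R=\{i:W_i\ge A/(q\hat k)\},\tag{2}$$
with $R=\emptyset$ if no such $k$ exists.

**Theorem 2 (FDR Control).** *Rule 1 is $\infty$-valid for every $\mathcal S$. Rule 2 is $L$-valid for every $\Omega$.*

The proof is in Supplementary Section B. Both rules select and test with the same unmasked data. The true number of signals may exceed $s$.

## 6 Power over Arbitrary Structures

For a working structure $\Pi_0$ and $\gamma>0$, let
$$F_\gamma(y)=\frac1\gamma\log\sum_S\Pi_0(S)\exp\Big(\gamma\sum_{i\in S}(y_i-\gamma/2)\Big).$$
This function is convex, and $\nabla F_\gamma$ is the vector of posterior non-null probabilities at strength $\gamma$. Take $\Omega$ to be its convex conjugate, whose domain lies in $\mathcal X_s$. Then (1) is the unique solution of
$$\hat x=\nabla F_\gamma\big(\psi(Z)-\tau\hat x\big).\tag{3}$$
Each z-score is thus discounted in proportion to its own posterior probability.

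Given $\mu\ge0$ and $\Lambda\ge1$, use
$$\nu=\sqrt{\mu^2+\Lambda},\qquad b=3\nu,\qquad\tau=\frac\Lambda{4\nu},\qquad\gamma^2\sim\mathrm{Unif}\Big[\mu^2+\frac\Lambda4,\;\mu^2+\frac\Lambda2\Big],\tag{4}$$
with $\gamma$ drawn independently of the data.

**Theorem 3 (Oracle Power under Any Structure).** *Rule 2 with (3) and (4) is $L$-valid. For every structure $\Pi$ and every strength $a\ge\nu$,*
$$\mathbb E_{\Pi,a}|R\cap S|\;\ge\;\mathrm{Or}(\Pi,\mu)-s\left[39\Big(\frac\kappa{q\Lambda}\Big)^{1/3}+6\Big(\frac{D}{s\Lambda}\Big)^{1/2}\right],$$
*where $D=\mathrm{KL}(\Pi\|\Pi_0)$ and $\kappa=1+\min\{L,\ell\}/\nu$.*

The proof is in Supplementary Sections C and D. For $L=0$ and $\Pi_0=\Pi$, we have $\kappa=1$ and $D=0$. The loss is then at most $\varepsilon s$ once $\Lambda$ exceeds a constant depending only on $q$ and $\varepsilon$. For large $\mu$ the extra signal is $\nu-\mu=O(1/\mu)$. No smoothness or mixing of $\Pi$ is needed, and the oracle may recover only part of $S$. The price also stays constant if the working prior is wrong by a constant number of nats per signal.

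**Signed Effects and a Correlated Oracle.** An oracle that knows the correlation can use it to gain power. Fix $\Gamma\ge1$ and assume the following.

- $\Pi$ is any prior on vectors $\theta$ with at most $s$ nonzero entries, each of modulus in $[1/\Gamma,1]$.
- $\Sigma_0$ is an invertible correlation matrix with $\|\Sigma_0\|_{\rm op}\le\Gamma$ and $\max_i\sum_j|(\Sigma_0^{-1})_{ij}|\le\Gamma$.

A signed rule outputs $d\in\{-1,0,1\}^N$. A discovery $d_i\ne0$ is false if $d_im_i\le0$, which defines the directional FDR. Let $\mathrm{Or}(\Pi,\Sigma_0,\mu)$ be the supremum of $\mathbb E\#\{i:d_i\theta_i>0\}$ subject to $\mathbb E\|d\|_1\le2s$, when $\theta\sim\Pi$ and $Z\mid\theta\sim N(\mu\theta,\Sigma_0)$.

**Theorem 4 (Correlated Oracle).** *Under these assumptions, let $\Lambda\ge1$, $\nu=\sqrt{\mu^2+\Lambda}$ and $\kappa=1+\ell/\nu$. There is a signed rule, built from $\Pi$, $\Sigma_0$, $\mu$ and $\Lambda$, with directional FDR at most $q$ for every $m\in\mathbb R^N$ and every correlation matrix. When $\theta\sim\Pi$ and $Z\mid\theta\sim N(\nu\theta,\Sigma_0)$,*
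$$\mathbb E\#\{i:d_i\theta_i>0\}\ge\mathrm{Or}(\Pi,\Sigma_0,\mu)-C_\Gamma\,s\Big(\frac\kappa{q\Lambda}\Big)^{1/3},$$
*where $C_\Gamma$ depends only on $\Gamma$.*

The rule and the proof are in Supplementary Section E.

**Exact Recovery.** In the model of Section 3.2, Rule 1 has a much smaller price when the oracle can identify the whole set. Let $\hat S(y)$ be the posterior mode under $\mathbb P_{\Pi,\mu}$, and let $p^*$ be the probability that it equals $S$.

**Proposition 5.** *Fix $q$ and let $\mu\to\infty$. Apply Rule 1 to $\mathcal S(z)=\hat S(z-\Delta\mathbf 1)$, with $t=\mu-\sqrt\mu$ and with $\Delta$ chosen so that $\rho=q/2$. Then $(\mu+2\Delta)^2=\mu^2+4\log(2/q)+o(1)$. Uniformly over $\Pi$ and $a\ge\mu+2\Delta$,*
$$\mathbb P_{\Pi,a}\big(R\subseteq S,\ |R|\ge(1-o(1))|S|\big)\ge p^*-o(1).$$

The proof is in Supplementary Section F.

## 7 Lower Bounds

**Theorem 6 (A Price Is Necessary).** *Fix $q$ and $0\le\Lambda<2\log\frac{1-q}{4eq}$, and put $\nu=\sqrt{\mu^2+\Lambda}$. There are structures $\Pi_\mu$, on sets of size exactly $s_\mu$, for which $p^*\to1$ as $\mu\to\infty$, but every family of $2\nu$-valid rules satisfies*
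$$\limsup_{\mu\to\infty}\ \inf_{a\ge\nu}\ \mathbb E_{\Pi_\mu,a}|R\cap S|/s_\mu<1.$$

Theorem 3 applies to the same class of rules with $\kappa\le3$. For this class and small $q$, the order $1/\mu$ of the extra signal is therefore optimal. By Proposition 5, the least sufficient $\Lambda$ for these structures has exact order $\log(1/q)$.

**Theorem 7 (Gaussian Marginals Do Not Suffice).** *Suppose a rule has FDR at most $q$ under every all-null law with $N(0,1)$ marginals. If $\Pi(i\in S)\le\pi$ for all $i$, then for all $a,u\ge0$,*
$$\mathbb P_{\Pi,a}(R\ne\emptyset)\le q\big(1+\pi e^{a^2/2+au}\big)+s\bar\Phi(u).$$
*In particular, this probability is at most $q+o(1)$ if $\pi=s/N$, $s\to\infty$ and $a\le\sqrt{2\log N}-\sqrt{2\log s}-1$.*

Both proofs are in Supplementary Section G. In the block example of the introduction, the largest block sum identifies $S$ at $\mu=2$ with probability tending to one. Theorems 3 and 7 then give the contrast stated there.

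## 8 Practical Considerations

**Kernel Choice.** In the spatially varying mixture of [1], the states are independent and hypothesis $i$ is null with probability $\alpha(\mathrm{loc}_i)$. Suppose $\operatorname{logit}(1-\alpha)=c+g$, where $c$ is a fixed offset and $g$ is an unknown element of an RKHS $\mathcal H_K$ with Gram matrix $K$. Let $\Pi_g$ be the law of the non-null set conditioned on $|S|\le s$. Let $\Pi_0$ be the mixture over $g\sim\mathrm{GP}(0,K)$, conditioned on the same event.

**Corollary 8.** *If $\sum_i(1-\alpha(\mathrm{loc}_i))\le s/2$, then Theorem 3 holds for $\Pi=\Pi_g$ with*
$$D\le\tfrac12\|g\|_{\mathcal H_K}^2+\tfrac12\log\det(I+K/4)+\log2.$$

When this is $O(s)$, one $0$-valid rule competes at constant price with the oracle that knows $\alpha$.

**A Convex Program with Power under Unknown Correlation.** Posterior computation can be avoided. Let $\mathcal C=\mathcal X_s\cap\{K^{1/2}v:\|v\|\le r\}$. Let $\Omega(x)=\frac\nu2\sum_ix_i$ on $\mathcal C$ and $+\infty$ elsewhere. Then (1) is a convex quadratically constrained program.

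**Proposition 9.** *Take $\nu\ge1$, $b=3\nu$, $\tau=\nu/4$ and $L=0$. Suppose $\mathbf 1_S\in\mathcal C$, with $m_i\ge\nu$ on $S$ and $m_i=0$ elsewhere. For every correlation matrix $\Sigma$, Rule 2 satisfies*
$$\mathbb E|S\setminus R|\le\frac{8r\sqrt{\operatorname{tr}(K\Sigma)}}\nu+\frac{1061\,s}{q\nu^2}.$$

In this bound, relations and dependencies interact only through $\operatorname{tr}(K\Sigma)$. Both proofs are in Supplementary Section H.

## 9 Conclusions and Limitations

For jointly Gaussian z-scores, structure can be learned from the tested data without a model of the dependence. In the setting of Theorem 3 with nonnegative means and a correct prior, this costs a constant in squared signal strength, whatever the structure.

**Limitations.** **First**, the constants for Rule 2 are large, and we report no experiments. **Second**, the power bounds are additive in $s$, so they are informative when the oracle makes order $s$ true discoveries. Theorems 3 and 4 measure power under the stated working noise, although validity holds under every correlation. **Third**, (3) requires posterior marginals, which are hard to compute for some priors. **Fourth**, for partial recovery there is a gap between the sufficient order $1/q$ and the necessary order $\log(1/q)$. Theorem 6 uses negative null means and does not cover $L=0$. We also do not know whether the factor $\ell/\nu$ is needed when $L=\infty$.

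---

# Supplementary Sections

For a standard normal $\xi$ and $u\ge0$, we use $\mathbb E(\xi-u)_+\le\phi(u)$ and $u\phi(u)\le1/4$.

## A Proof of the Selection Bound

Write $X=Ug$, where $g\sim N(0,I)$ and $U=\Sigma^{1/2}$. The rows $u_i$ of $U$ are unit vectors. Gradients in this section are with respect to $g$. For a Lipschitz function $h$, Gaussian integration by parts gives $\mathbb E[X_ih]=\mathbb E\langle u_i,\nabla h\rangle$, and the same identity holds for $X_ih$ in place of $h$.

**Step 1: A function concentrated in the tail has a large gradient.** For bounded Lipschitz $h$,
$$\mathbb E(X_i^2-1)h^2=2\,\mathbb E\,X_ih\langle u_i,\nabla h\rangle\le\tfrac12\mathbb EX_i^2h^2+2\,\mathbb E\|\nabla h\|^2 .$$
This gives the standard inequality
$$\mathbb EX_i^2h^2\le2\,\mathbb Eh^2+4\,\mathbb E\|\nabla h\|^2.\tag{5}$$

**Step 2: The ridge term bounds the gradient.** Put $y=\psi(Z)$. Optimality in (1) says $y-\tau\hat x\in\partial\Omega(\hat x)$. For two inputs, monotonicity of $\partial\Omega$ gives
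$$\tau\|\hat x-\hat x'\|^2\le\langle\hat x-\hat x',y-y'\rangle.$$
Thus $\hat x$ is Lipschitz in $g$. Taking difference quotients in each coordinate of $g$ and summing gives, almost everywhere,
$$\tau\sum_i\|\nabla\hat x_i\|^2\le\sum_i\psi'(Z_i)\langle u_i,\nabla\hat x_i\rangle.$$

**Step 3: The correlation disappears.** Integrate by parts with $h=\hat x_i\psi'(Z_i)$. Since $\|u_i\|=1$ and $-\psi''\le1$,
$$\tau\sum_i\mathbb E\|\nabla\hat x_i\|^2\le\mathbb E\sum_i\hat x_i\big(X_i\psi'(Z_i)-\psi''(Z_i)\big)\le s+\mathbb E\sum_i\hat x_iX_i\psi'(Z_i).$$

We bound the last term in two ways. Because $b\ge1$, we have $z\psi'(z)\le b$ for all $z$. Also $X_i\le Z_i+L$. The term is therefore at most $s(b+L)$. Alternatively, since $\hat x\in\mathcal X_s$, it is at most
$$s\ell+\sum_i\mathbb E(X_i-\ell)_+\le s\ell+N\phi(\ell)\le s(\ell+1).$$
Hence $\sum_i\mathbb E\|\nabla\hat x_i\|^2\le s\beta/\tau$. Sum (5) over $h=\hat x_i$ and use $\|\hat x\|^2\le s$. ∎

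## B Proof of FDR Control

**Rule 1.** Define
$$h_i=\frac{\mathbf 1\{i\in\mathcal S^-,\,Z_i>t\}}{n^+},\qquad w_i=\frac{\mathbf 1\{i\in\mathcal S(Z)\}}{|\mathcal S(Z)|},$$
with $0/0=0$, and view both as functions of $g$. Since $\|U(g'-g)\|_\infty\le\|g'-g\|$, for each $v>0$ the open $\Delta$-neighborhood of $\{h_i\ge v\}$ lies in $\{w_i\ge v\}$.

Gaussian isoperimetry [20] states that the $\Delta$-neighborhood of a set of measure $\bar\Phi(u)$ has measure at least $\bar\Phi(u-\Delta)$. For a null $i$, either $\mathbb P(h_i\ge v)=0$, or it equals $\bar\Phi(u)$ with $u\ge t$. By log-concavity, $\bar\Phi(u)/\bar\Phi(u-\Delta)$ decreases in $u$. Thus $\mathbb P(h_i\ge v)\le\rho\,\mathbb P(w_i\ge v)$.

Integrating over $v$ gives $\mathbb Eh_i\le\rho\,\mathbb Ew_i$. By construction, $\mathrm{FDP}\le(q/\rho)\sum_{i\text{ null}}h_i$. Therefore $\mathrm{FDR}\le q\,\mathbb E\sum_iw_i\le q$.

**Rule 2.** Each rejected $i$ has $1/|R|\le qW_i/A$. If $\hat x_im_i\le0$, as holds for every null, then $W_i\le\hat x_i^2X_i^2$. Hence
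$$\mathrm{FDR}\le\frac qA\,\mathbb E\sum_i\hat x_i^2X_i^2\le q.\qquad∎$$

We will also use the following immediate property of (2).

**(P)** If every index in a set $T$ has $W_i\ge w>0$, then either $T\subseteq R$ or $|T|<A/(qw)$. In both cases $|R\cap T|\ge|T|-A/(qw)$.

## C A Lemma on the Oracle

We work in the model of Theorem 4. The model of Section 3.2 is the case $\theta=\mathbf 1_S$, $\Sigma_0=I$, $\Gamma=1$.

**Lemma 10.** *Let $\gamma\ge\max\{\mu,\nu/2\}$, $Y=\gamma\theta+X$ with $X\sim N(0,\Sigma_0)$, and $S=\operatorname{supp}\theta$. For $i\in S$, let $p_i$ be the posterior probability, given $Y$, of the true sign of $\theta_i$.*

*(a) For $\eta\in(0,1]$, the oracle power at strength $\mu$ is at most $\mathbb E\#\{i\in S:p_i>\eta\}+2\eta s$.*

*(b) For measurable $h\ge0$ with $h(1)=0$,*
$$\mathbb E\sum_{i\in S}h(p_i)\le\frac{\Gamma s}\nu\int_0^1\frac{h(p)}{p(1-p)}\,dp.$$

*Proof.* (a) Data at strength $\mu$ can be simulated as $(\mu/\gamma)Y+\sqrt{1-\mu^2/\gamma^2}\,X'$, with $X'$ an independent copy of $X$. So it suffices to consider randomized rules based on $Y$. Discoveries whose declared sign has posterior probability at most $\eta$ contribute at most $\eta\,\mathbb E\|d\|_1\le2\eta s$ correct discoveries on average. Every other correct discovery has $p_i>\eta$.

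(b) Let $c_i$ be the $i$th column of $\Sigma_0$. Write $X=X_ic_i+X^\perp$, where $X^\perp$ is independent of $X_i$. Condition on $\theta$ and $X^\perp$, and suppose $\theta_i>0$. The negative case is symmetric.

Since $\Sigma_0^{-1}c_i$ is the $i$th basis vector, the posterior on a candidate $\theta'$ depends on $X_i$ only through the tilt $e^{\gamma X_i\theta_i'}$. Either $p_i\equiv1$, or
$$\frac{d}{dX_i}\operatorname{logit}p_i=\gamma\big(\mathbb E[\theta'_i\mid Y,\theta_i'>0]-\mathbb E[\theta'_i\mid Y,\theta_i'\le0]\big)\ge\frac\gamma\Gamma.$$
In the second case, $\operatorname{logit}p_i$ has conditional density at most $\Gamma/(\gamma\sqrt{2\pi})\le\Gamma/\nu$. Change variables and sum over $i\in S$. ∎

## D Proof of Oracle Power under Any Structure

Validity follows from Theorem 2, conditionally on $\gamma$. For the power bound, put
$$\varepsilon=\Big(\frac{264\kappa}{q\Lambda}\Big)^{1/3},\qquad\zeta=\frac{8D}{s\Lambda}.$$
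It suffices to bound the loss by $s(6\varepsilon+2\sqrt\zeta)$. Since $\mathrm{Or}\le s$, we may assume $\varepsilon,\zeta\le1$. By (4), $\gamma\ge\max\{\mu,\nu/2\}$ and $\nu-\gamma\ge\tau$.

With $Z=a\mathbf 1_S+X$, couple a weaker observation $Y=\gamma\mathbf 1_S+X$. Let $x^0=\nabla F_\gamma(Y)$ and $x^*=\mathbb E[\mathbf 1_S\mid Y,\gamma]$ be the posterior means under $\Pi_0$ and $\Pi$.

**Step 1: A pathwise comparison.** Put $\delta=\psi(a)-\gamma\ge\tau$ and $c=\tau/\delta\in(0,1]$. Write $\psi(Z)-Y=\delta\mathbf 1_S+e$, so that
$$e_i=\psi(a+X_i)-\psi(a)-X_i\quad(i\in S),\qquad-(Y_i-3\nu)_+\le e_i\le0\quad(i\notin S).$$
By (3) and monotonicity of $\nabla F_\gamma$,
$$\langle\hat x-x^0,\;\delta\mathbf 1_S+e-\tau\hat x\rangle\ge0.$$
Divide by $\delta$ and use $\hat x_i(\hat x_i-x_i^0)\ge-(x_i^0)^2/4$ off $S$. This gives
$$\sum_{i\in S}(\hat x_i-x_i^0)(1-c\hat x_i)\ge-\frac14\sum_{i\notin S}(x_i^0)^2-\mathcal E,$$
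where
$$\mathcal E=\frac1\delta\Big[\sum_{i\in S}|e_i|+\sum_ix_i^0(Y_i-3\nu)_+\Big].$$
Each summand on the left is at most $1-x_i^0$. If $\hat x_i<\varepsilon$, it is at most $2\varepsilon-x_i^0$. Therefore
$$\#\{i\in S:\hat x_i\ge\varepsilon\}\ge\sum_{i\in S}x_i^0-2\varepsilon s-\frac14\sum_{i\notin S}(x_i^0)^2-\mathcal E.\tag{6}$$

**Step 2: The cost of the cap.** Let $i\in S$. If $a\le2\nu$, then $|e_i|\le(X_i-\nu)_+$, so $\mathbb E[|e_i|/\delta]\le\phi(\nu)/\tau\le1/\Lambda$. If $a>2\nu$, then $\delta\ge\nu$ and $|e_i|\le|X_i|$. In either case $\mathbb E[|e_i|/\delta]\le\Lambda^{-1/2}$.

Now fix $\gamma$, let $\mathbb E_0$ denote expectation under $\Pi_0$, and put
$$\Psi=\nu\sum_ix_i^0(Y_i-3\nu)_+=\mathbb E_0\Big[\nu\sum_{i\in S}(Y_i-3\nu)_+\,\Big|\,Y\Big].$$
Jensen's inequality and $\gamma\le\nu$ give $\mathbb E_0e^\Psi\le(1+\mathbb Ee^{\nu(\xi-2\nu)})^s\le2^s$. The relative entropy between the two laws of $Y$ is at most $D$. The entropy inequality then gives $\mathbb E\Psi\le D+\log\mathbb E_0e^\Psi\le D+s$. Since $\nu\delta\ge\Lambda/4$,
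$$\mathbb E\mathcal E\le s\big(\Lambda^{-1/2}+4/\Lambda+\zeta/2\big).\tag{7}$$

**Step 3: The cost of a wrong prior.** The mismatched estimation formula [22] gives
$$\frac12\int_0^\infty\mathbb E\big[\|x^0-x^*\|^2\,\big|\,\gamma\big]\,d(\gamma^2)\le D.$$
Indeed, by Girsanov's theorem, the left side truncated at $T$ is the relative entropy between the laws of $(t\mathbf 1_S+\text{Brownian motion})_{t\le T}$ under the two priors. This is at most $D$ by data processing.

Averaging over the interval in (4) gives $\mathbb E\|x^0-x^*\|^2\le s\zeta$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i\in S}x_i^0\ge\mathbb E\sum_{i\in S}x_i^*-s\sqrt\zeta.\tag{8}$$
Here $p_i=x_i^*$ for $i\in S$. Conditioning on $Y$ and applying Lemma 10(b),
$$\mathbb E\sum_{i\notin S}(x_i^*)^2=\mathbb E\sum_i(x_i^*)^2(1-x_i^*)=\mathbb E\sum_{i\in S}x_i^*(1-x_i^*)\le s\Lambda^{-1/2}.$$
Consequently,
$$\frac14\mathbb E\sum_{i\notin S}(x_i^0)^2\le\frac s2\big(\Lambda^{-1/2}+\zeta\big).\tag{9}$$

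**Step 4: The oracle.** We have $\mathbf 1\{p>\varepsilon\}\le p+(1-p)\mathbf 1\{p>\varepsilon\}$. Both parts of Lemma 10 then give
$$\mathrm{Or}(\Pi,\mu)\le\mathbb E\sum_{i\in S}x_i^*+s\Lambda^{-1/2}\log(1/\varepsilon)+2\varepsilon s.\tag{10}$$

**Step 5: The rejections.** Let $T=\{i\in S:\hat x_i\ge\varepsilon,\ Z_i\ge\nu/2\}$. The second condition removes at most $s\bar\Phi(\nu/2)\le4s/\Lambda$ indices on average. Every score in $T$ is at least $w=\varepsilon^2\nu^2/4$.

Since $\beta\le4\kappa\nu$ and $\nu^2\ge\Lambda$, we have $A\le66\kappa s\nu^2/\Lambda$. Thus $A/(qw)\le\varepsilon s$, and (P) gives $|R\cap S|\ge|T|-\varepsilon s$. Combining this with (6)–(10),
$$\frac{\mathrm{Or}(\Pi,\mu)-\mathbb E|R\cap S|}s\le5\varepsilon+\frac{\log(1/\varepsilon)+3/2}{\sqrt\Lambda}+\frac8\Lambda+\sqrt\zeta+\zeta.$$
Because $\Lambda\ge264\varepsilon^{-3}$ and $\sqrt\varepsilon\log(1/\varepsilon)\le1$, the second and third terms sum to less than $\varepsilon$. The total is at most $6\varepsilon+2\sqrt\zeta$. ∎

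## E Proof for the Correlated Oracle

Let $Q=\Sigma_0^{-1}$ and $\langle u,v\rangle_Q=u^\top Qv$. The assumptions give $\Gamma^{-1}I\preceq Q\preceq\Gamma I$.

**Step 1: The rule.** Put
$$J=\big\lceil\sqrt{q\Lambda/\kappa}\,\big\rceil,\qquad\tau=\frac\Lambda{2\nu J},\qquad\gamma_j=\nu-j\tau\quad(0\le j\le J).$$
Every $\gamma_j$ is at least $\max\{\mu,\nu/2\}$. Draw $j$ uniformly from $\{1,\dots,J\}$ and an independent $X'\sim N(0,\Sigma_0)$. Set
$$\tilde Z=\lambda Z+\sqrt{1-\lambda^2}\,X',\qquad\lambda=\gamma_{j-1}/\nu.$$
The posterior mean at strength $\gamma_j$ is $y\mapsto\nabla F(Qy)$, where
$$F(v)=\gamma_j^{-1}\log\int\exp\big(\gamma_j\langle\theta,v\rangle-\gamma_j^2\|\theta\|_Q^2/2\big)\,d\Pi(\theta).$$
Let $\hat x$ maximize $\langle x,\tilde Z\rangle_Q-F^*(x)-\frac\tau2\|x\|_Q^2$, where $F^*$ is the convex conjugate. Equivalently,
$$\hat x=\nabla F\big(Q(\tilde Z-\tau\hat x)\big).$$
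In particular, $\|\hat x\|_\infty\le1$ and $\|\hat x\|_1\le s$. Apply (2) with
$$W_i=(\hat x_i\tilde Z_i)_+^2,\qquad A=s\big(2+4\Gamma^2(\ell+1)/\tau\big),$$
and give each discovery the sign of $\hat x_i$.

**Step 2: Validity.** Fix any $m$, $\Sigma$ and $j$. Then $\tilde Z=\lambda m+\tilde X$, where $\tilde X$ is centered Gaussian with unit variances. Monotonicity gives $\tau\|\hat x-\hat x'\|_Q^2\le\langle\hat x-\hat x',\tilde Z-\tilde Z'\rangle_Q$. Differentiating and integrating by parts as in Section A,
$$\frac\tau\Gamma\sum_i\mathbb E\|\nabla\hat x_i\|^2\le\mathbb E\langle\hat x,Q\tilde X\rangle.$$
Each $(Q\tilde X)_i$ has standard deviation at most $\Gamma$. The right side is therefore at most $\Gamma(s\ell+2N\phi(\ell))\le\Gamma s(\ell+1)$. By (5), $\mathbb E\sum_i\hat x_i^2\tilde X_i^2\le A$. A false discovery has $\hat x_im_i\le0$, so the argument for Rule 2 in Section B applies.

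**Step 3: The fit is close to the posterior mean.** Under the working model, $\tilde Z=\gamma_{j-1}\theta+\tilde X$ with $\tilde X\sim N(0,\Sigma_0)$. Put $Y=\gamma_j\theta+\tilde X$ and $x^*=\nabla F(QY)$. Since $\tilde Z-\tau\hat x-Y=\tau(\theta-\hat x)$, monotonicity gives $\langle\hat x-x^*,\theta-\hat x\rangle_Q\ge0$. Hence
$$\|\hat x-x^*\|_Q^2\le\|\theta-x^*\|_Q^2-\|\theta-\hat x\|_Q^2.$$
Let $M_j\in[0,\Gamma s]$ be the Bayes risk at strength $\gamma_j$ for the loss $\|\cdot\|_Q^2$. Given $j$, the first term on the right has mean $M_j$. The second has mean at least $M_{j-1}$, because $\hat x$ is a function of data at strength $\gamma_{j-1}$. Averaging over $j$ telescopes, so
$$\mathbb E\|\hat x-x^*\|^2\le\Gamma^2s/J.$$

**Step 4: The rejections.** We may assume $q\Lambda\ge\kappa$ and $\Lambda\ge16\Gamma^2$, since otherwise the claim is trivial for large $C_\Gamma$. Let $\eta=\Lambda^{-1/2}\le1/(4\Gamma)$. Let $T$ consist of those $i\in S$ with
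$$p_i\ge1-\eta,\qquad|\hat x_i-x_i^*|\le\frac1{4\Gamma},\qquad|\tilde X_i|\le\frac\nu{4\Gamma}.$$
By Lemma 10, Step 3 and Chebyshev's inequality,
$$\mathbb E|T|\ge\mathrm{Or}(\Pi,\Sigma_0,\mu)-s\Big(2\eta+\frac{2\Gamma\log(1/\eta)}\nu+\frac{16\Gamma^4}J+\frac{16\Gamma^2}{\nu^2}\Big).$$

For $i\in T$ we have $\operatorname{sign}(\theta_i)x_i^*\ge(1-\eta)/\Gamma-\eta\ge1/(2\Gamma)$. So $\hat x_i$ and $\tilde Z_i$ have the correct sign, with moduli at least $1/(4\Gamma)$ and $\nu/(4\Gamma)$. Thus $W_i\ge\nu^2/(256\Gamma^4)$.

Since $A\le10\Gamma^2J\kappa s\nu^2/\Lambda$, property (P) loses at most $2560\,\Gamma^6J\kappa s/(q\Lambda)$ further indices. The total loss is at most a constant depending on $\Gamma$ times
$$s\Big(\sqrt{\frac\kappa{q\Lambda}}+\frac{\log\Lambda}{\sqrt\Lambda}\Big).$$
This is bounded by an absolute constant times $s(\kappa/(q\Lambda))^{1/3}$. ∎

## F Proof for Exact Recovery

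We have $\log(2/q)=\int_{t-\Delta}^t\phi(u)/\bar\Phi(u)\,du$, and $\phi(u)/\bar\Phi(u)\sim u$. Thus $\Delta\sim\log(2/q)/\mu$, which proves the first claim.

The mode maximizes $\log\Pi(S')+\mu\sum_{i\in S'}(y_i-\mu/2)$ over $S'$. With probability $p^*$, the true $S$ is the unique maximizer at $y=\mu\mathbf 1_S+X$. It remains so if $y$ is raised on $S$ and lowered elsewhere. Whenever $\|z-Z\|_\infty<\Delta$ and $a\ge\mu+2\Delta$, the vector $z-\Delta\mathbf 1$ is such a modification.

On this event, $\mathcal S^-=S$ and $n^+=|S|$. Rule 1 then rejects $\{i\in S:Z_i>t\}$, provided this is at least half of $S$. The expected fraction of $S$ with $Z_i\le t$ is at most $\bar\Phi(\sqrt\mu)$. Markov's inequality completes the proof. ∎

## G Proofs of the Lower Bounds

### G.1 Proof of Theorem 6

**Step 1: The structure.** Put
$$s=\lceil\mu^8\rceil,\qquad\mu_0=\mu-\mu^{-2},\qquad\mu_1=\mu-2\mu^{-2},\qquad M=\lceil e^{s\mu_0^2/2}\rceil.$$
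Partition $N=Ms$ hypotheses into $M$ blocks of size $s$, and let $\Pi_\mu$ be uniform on the blocks. The standardized sum on the true block has mean $\mu\sqrt s$. This exceeds $\sqrt{2\log M}$ by at least $\mu^2-o(1)$, so $p^*\to1$.

**Step 2: Slightly weaker blocks are invisible.** Add a constant $w$, with $|w|\le\mu_1$, to a uniformly chosen block of white noise. Under white noise, the likelihood ratio has the law of
$$\frac1M\sum_{k=1}^Me^{h\xi_k-h^2/2},\qquad h=|w|\sqrt s,$$
with independent standard normals $\xi_k$.

Use the standard truncation $\xi_k\le h+u$, where $u=\sqrt s/\mu^2\ge\mu^2$. The removed part has mean $\bar\Phi(u)$. Since $h+u\le\mu_0\sqrt s$, the truncated average has variance at most $M^{-1}e^{h^2/2+hu}\le e^{-u^2/2}$. The total variation distance from white noise is therefore at most
$$\bar\Phi(u)+\tfrac12e^{-u^2/4}\le e^{-\mu^4/4}.$$

Adding a further independent block is a Markov kernel. By the triangle inequality, adding $n$ independent blocks at such levels changes the law by at most $ne^{-\mu^4/4}$.

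**Step 3: Correlated noise imitates a signal.** Let $n=\lfloor1/(2\bar\Phi(\mu))\rfloor$, and choose distinct blocks $B_1,\dots,B_n$ uniformly. Draw independent standard normals $\xi_i$ and $G_k$.

- On $B_k$, set $m_i=\xi_i$ and $X_i=G_k$.
- Elsewhere, set $m_i=0$ and $X_i=\xi_i$.

Given the blocks and $m$, the noise is centered Gaussian with unit variances. Also $\mathbb P(\min_im_i<-2\nu)\le ns\bar\Phi(2\nu)\to0$. A $2\nu$-valid rule therefore has $\mathbb E\,\mathrm{FDP}\le q+o(1)$ in this experiment.

The data are $Z=\xi+\sum_kG_k\mathbf 1_{B_k}$. Let $E$ be the event that one $G_k$ is at least $\nu$ and all the others lie in $[-\mu_1,\mu_1]$. By Mills' ratio,
$$\mathbb P(E)=n\bar\Phi(\nu)\big(1-2\bar\Phi(\mu_1)\big)^{n-1}\longrightarrow\frac{e^{-\Lambda/2}}{2e}.$$
Condition on values of $(G_k)$ in $E$. Call the winning block $B$ and its level $a\ge\nu$. By Step 2, the law of $(B,Z)$ is within $n^2/M+ne^{-\mu^4/4}=o(1)$ of the law of $(S,Z)$ under $\mathbb P_{\Pi_\mu,a}$. The term $n^2/M$ accounts for sampling blocks without replacement.

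**Step 4: The contradiction.** Suppose that $\inf_{a\ge\nu}\mathbb E_{\Pi_\mu,a}|R\cap S|/s\to1$ along a sequence. With conditional probability $1-o(1)$, the block $B$ contains at most $s/2+s^{2/3}$ positive means. In that case
$$\mathrm{FDP}\ge\frac{(|R\cap B|-s/2-s^{2/3})_+}{|R|\vee1}.$$
By Step 3, we may evaluate the mean of the right side under $\mathbb P_{\Pi_\mu,a}$, with $B=S$, up to $o(1)$. There $|R\cap S|/s\to1$ in probability, uniformly in $a$. Validity also gives
$$\mathbb E_{\Pi_\mu,a}\frac{|R\cap S|}{|R|\vee1}\ge1-q-o(1).$$
The mean is therefore at least $(1-q)/2-o(1)$. Averaging over $E$ gives
$$q\ge\frac{1-q}{4e}\,e^{-\Lambda/2},$$
which contradicts the assumption on $\Lambda$. ∎

### G.2 Proof of Theorem 7

Let $P'$ be the sub-probability law of $Z$ under $\mathbb P_{\Pi,a}$ on the event $\{X_i\le u\text{ for all }i\in S\}$. Its $i$th marginal has density at most
$$\phi(z)+\pi\phi(z-a)\mathbf 1\{z\le a+u\}\le c\,\phi(z),\qquad c=1+\pi e^{a^2/2+au}.$$
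The differences between $N(0,1)$ and the marginals of $P'/c$ are therefore nonnegative measures of equal mass. Add to $P'/c$ their product coupling, scaled to that mass. The result is a probability law with standard normal marginals that dominates $P'/c$.

Under this law the FDR equals the probability of a rejection, so $P'(R\ne\emptyset)\le cq$. The excluded event has probability at most $s\bar\Phi(u)$, which proves the bound.

For the last claim take $u=\sqrt{2\log s}$. Then $\pi e^{a^2/2+au}=e^{(a+u)^2/2}/N\to0$ and $s\bar\Phi(u)\to0$. ∎

## H Proofs of the Kernel Results

**Corollary 8.** We use the variational argument of [24]. Write the values of $g$ as $K^{1/2}v$, with $\|v\|\le\|g\|_{\mathcal H_K}$. Let $P_v(S)$ be the unconditioned Bernoulli likelihood, and let $\bar P$ be its mixture over a standard Gaussian parameter.

The Hessian of $v\mapsto-\log P_v(S)$ is at most $K/4$. Apply Jensen's inequality under $N(v,V)$, with $V=(I+K/4)^{-1}$. This gives
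$$\log\frac{P_v(S)}{\bar P(S)}\le\frac18\operatorname{tr}(KV)+\frac12\big(\|v\|^2+\operatorname{tr}V-N-\log\det V\big)=\frac12\|v\|^2+\frac12\log\det(I+K/4).$$
By Markov's inequality, $P_v(|S|\le s)\ge1/2$. Conditioning both laws on this event adds at most $\log2$. ∎

**Proposition 9.** Put $h=\hat x-\mathbf 1_S$. Comparing the objective (1) at $\hat x$ and at $\mathbf 1_S$ gives
$$\big\langle h,\psi(Z)-\tfrac\nu2\mathbf 1\big\rangle\ge\tau\langle h,\mathbf 1_S\rangle\ge-\tfrac\nu4\|h\|_1.$$
Off $S$, we have $h_i\ge0$ and $\psi(Z_i)\le X_i$. On $S$, we have $h_i\le0$ and $\psi(Z_i)\ge\nu+X_i-(X_i-2\nu)_+$. Hence
$$\frac\nu4\,\mathbb E\|h\|_1\le\mathbb E\langle\hat x,X\rangle+s\phi(2\nu)\le r\sqrt{\operatorname{tr}(K\Sigma)}+\frac s{8\nu}.$$

At most $2\|h\|_1$ signals have $\hat x_i<1/2$. On average, at most $4s/\nu^2$ have $Z_i<\nu/2$. All the others have $W_i\ge\nu^2/16$. Since $A\le66s$, property (P) loses at most $1056s/(q\nu^2)$ of them. Adding these terms proves the bound. ∎
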